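\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\br}[1]{\langle #1\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\numberwithin{equation}{section}

\title{Minimax estimation of quasi-L\'evy measures:\\ A phase transition at the Cuppens threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distribution with an atom of mass greater than $1/2$ is rational-infinitely divisible. We show that this threshold also determines how accurately its quasi-L\'evy measure $\nu$ can be estimated. The target is $x^2\nu(dx)$. We assume that its total variation and the fourth moment of the distribution are bounded by fixed constants, and that there is no Gaussian part. Over such distributions with an atom of mass at least $p\in(0,1)$, the minimax rate in $H^{-1}$ is $n^{-1/2}$ for $p>1/2$, $n^{-1/4}$ for $p=1/2$, and $(\log n)^{-1/4}$ for $p<1/2$. We find the risk up to constant factors throughout the transition. We do the same, in a range of negative Sobolev norms, for contamination models with an ordinary smooth main component. For distributions on $[0,\infty)$ with the atom at the origin, the rate is instead $n^{-1/2}$ for $p\ge1/2$ and $(\log n)^{-5/4}$ for $p<1/2$. One estimator, which needs no bandwidth, attains all these rates.
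\end{abstract}

\section{Introduction}

A probability measure $\mu$ on $\R$ is called rational-infinitely divisible, or quasi-infinitely divisible, if its characteristic function is a quotient of two infinitely divisible characteristic functions. Such a distribution has a L\'evy--Khintchine representation with a signed measure $\nu$, the quasi-L\'evy measure. The systematic study of this class, denoted by $\Q$, began with Lindner, Pan and Sato \cite{LPS}. Two sufficient conditions for membership in $\Q$ are central to this paper.
\begin{enumerate}
\item A heavy atom. By a theorem of Cuppens \cite[Theorem 4.3.7]{Cup}, $\mu\in\Q$ whenever $\mu(\{a\})>1/2$ for some $a\in\R$. The Bernoulli distribution with parameter $1/2$ shows that the inequality must be strict.
\item A dominant main component. Consider the contamination model
\begin{equation}\label{model}
\mu=\omega\mu_m+(1-\omega)\mu_e,\qquad \mu_e=\mu_m*\Lambda,\qquad \omega\in(0,1),
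\end{equation}
where $\mu_m\in\Q$, $\mu_e$ is a probability measure and $\Lambda$ is a finite signed measure with total variation $\|\Lambda\|$. Then $\mu\in\Q$ provided that
\begin{equation}\label{LPScond}
\frac{1-\omega}{\omega}\,\|\Lambda\|<1,
\end{equation}
see \cite{LPS} and \cite[Proposition 1(ii)]{PR}. Cuppens' theorem is the case $\mu_m=\delta_a$.
\end{enumerate}
Neither condition is necessary. For instance, a mixture of a non-zero discrete part and an absolutely continuous part belongs to $\Q$ exactly when its characteristic function stays away from zero (Berger and Kutlu \cite{BK}). So it is not evident that the constants in these conditions have any statistical meaning.

Fourier methods for inference in $\Q$ were developed by Panov and Ryabchenko. In \cite{PR0} they treat model \eqref{model} with a normal main component and $\omega$ bounded away from $1/2$. In \cite{PR} they estimate $\bar\nu(dx)=x^2\nu(dx)$ in the $H^{-1}$-norm, under bounds on $\|\bar\nu\|$ and on the fourth moment of $\mu$. Their Theorem 3 gives the rate $(\log n/n)^{1/4}$ for mixtures with separated atoms and a density that is uniformly bounded together with its derivative. No lower bound is given there.

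For infinitely divisible distributions, Neumann and Rei\ss{} \cite{NR} obtained upper and lower bounds, in a different loss, over classes defined by the decay of the characteristic function; see also Belomestny and Rei\ss{} \cite{BR}. In that setting an atom of fixed mass keeps the characteristic function uniformly away from zero, and the rate is parametric (Proposition \ref{propID} below). For signed measures $\nu$ this fails.

\subsection{Contribution}

We determine how far polynomial rates extend if the two bounds of \cite{PR} on $\bar\nu$ and on the fourth moment are kept, and the conditions on separation and on the density are dropped. Let $\mu$ have an atom of mass at least $p$, with $p\in(0,1)$ fixed. The minimax rates for $\bar\nu$ in $H^{-1}$ are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|ccc}
 & $p>1/2$ & $p=1/2$ & $p<1/2$\\ \hline
distributions on $\R$ & $n^{-1/2}$ & $n^{-1/4}$ & $(\log n)^{-1/4}$\\
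distributions on $[0,\infty)$, atom at $0$ & $n^{-1/2}$ & $n^{-1/2}$ & $(\log n)^{-5/4}$
\end{tabular}
\end{center}
Thus, on $\R$, the rate of \cite{PR} is attainable if and only if $p\ge1/2$, and at $p=1/2$ its exponent cannot be improved.

The first row is a special case of our main result on model \eqref{model}. There the main component may be continuous, with a characteristic function of order $|u|^{-\beta}$. For the losses $H^{-s}$ with $\beta+1/2<s<\beta+2$, we find the minimax risk up to constants, jointly in $n$ and in the bound imposed on the left-hand side of \eqref{LPScond}. The transition takes place at the value $1$, in a window of width $n^{-1/(2+\beta)}$. The lower bound holds even when the main component is known.

Related effects occur in linear inverse problems. Examples are deconvolution with zeros in the Fourier transform of the noise \cite{BG}, partially contaminated observations \cite{LW}, and population recovery, where the rate changes at erasure probability $1/2$ \cite{PSW}. In those problems the operator is known, whereas here the ill-posedness comes from the unknown distribution itself. The constant $1/2$ also appears in Nikolski's work on norm-controlled inversion of measures \cite{Nik}. We do not use these results.

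\subsection{Structure}

Section \ref{secprel} fixes the notation and the loss. Section \ref{seccont} presents the estimator and the rates for the contamination model. Section \ref{secpos} treats nonnegative distributions. All proofs are in Section \ref{secproofs}.

\section{Preliminaries}\label{secprel}

\subsection{Rational-infinitely divisible distributions}

We write $\F[\lambda](u)=\int e^{iux}\lambda(dx)$ and $\br u=1+|u|$, and $|E|$ denotes the Lebesgue measure of a set $E$. The characteristic function of $\mu\in\Q$ is $\phi=e^\psi$, where
\[
\psi(u)=i\gamma u-\frac{\sigma^2u^2}{2}+\int_{\R\setminus\{0\}}\bigl(e^{iux}-1-iux\,\mathrm I\{|x|\le1\}\bigr)\nu(dx),
\]
and the triplet $(\gamma,\sigma^2,\nu)$ is unique \cite{LPS}. In particular, suppose that a characteristic function is a constant multiple of $\exp\F[\lambda]$ for a finite real measure $\lambda$. Then the distribution belongs to $\Q$, with $\sigma=0$ and $\nu=\lambda$ on $\R\setminus\{0\}$.

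As in \cite{PR}, we fix $C_1,C_2>0$ and work in the class
\[
\M=\bigl\{\mu\in\Q:\ \sigma=0,\quad \E_\mu X^4\le C_1,\quad \|\bar\nu\|\le C_2\bigr\}.
\]
The condition $\sigma=0$ is automatic if $\mu$ has an atom. For $\mu\in\M$ we have $\psi''=-\F[\bar\nu]$ and $\psi'(0)=i\E X$, so that
\begin{equation}\label{basic}
|\psi''(u)|\le C_2,\qquad |\psi'(u)|\le C_1^{1/4}+C_2|u|,\qquad |\phi(u)|\ge e^{-C_2u^2/2}.
\end{equation}

\subsection{Minimax risk}

For $s>1/2$ let
\[
\|G\|^2_{H^{-s}}=\frac1{2\pi}\int_\R(1+u^2)^{-s}\,|\F[G](u)|^2\,du.
\]
Given i.i.d.\ observations $X_1,\dots,X_n$ from $\mu$, the minimax risk over $\mathcal G\subset\M$ is
\[
R_{n,s}(\mathcal G)=\inf_{\widetilde\nu}\,\sup_{\mu\in\mathcal G}\bigl(\E_\mu\|\widetilde\nu-\bar\nu\|^2_{H^{-s}}\bigr)^{1/2}.
\]
Our lower bounds use the standard two-point method \cite[Section 2.2 and Theorem 2.2]{Tsy}, so they also hold in probability.

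\begin{lemma}\label{twopoint}
Let $\mu_0,\mu_1\in\M$ satisfy $\|\bar\nu_1-\bar\nu_0\|_{H^{-s}}\ge2d$. Assume that $n\chi^2(\mu_1,\mu_0)\le C$ or that $n\|\mu_1-\mu_0\|\le1$. Then every estimator satisfies
$\max_{j=0,1}\mathbb P_{\mu_j}(\|\widetilde\nu-\bar\nu_j\|_{H^{-s}}\ge d)\ge c$, where $c>0$ depends only on $C$.
\end{lemma}

The constants in $\lesssim$ and $\asymp$ may depend on $C_1,C_2,s$ and on the fixed quantities $C_0,\beta,\rho_0,p_0$ introduced below. In Theorem \ref{thmlow} they may also depend on $\mu_m$, and in Proposition \ref{propID} and Theorem \ref{thmpos} on $p$. They never depend on $n$ or $\rho$.

\section{Inference for the contamination model}\label{seccont}

Fix $\beta\ge0$ and $C_0\ge1$. We make the following assumption on the characteristic function $\phi_m=e^{\psi_m}$ of the main component.
\begin{enumerate}
\item[(B)] $\psi_m\in C^3(\R)$, and for all $u\in\R$
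\[
C_0^{-1}\br u^{-\beta}\le|\phi_m(u)|\le C_0\br u^{-\beta},\qquad |\psi_m^{(j)}(u)|\le C_0,\quad j=1,2,3.
\]
\end{enumerate}
With a suitable $C_0$, this holds for point masses and Poisson distributions ($\beta=0$), for gamma distributions with shape $\beta$, and for Laplace distributions ($\beta=2$).

For $\rho>0$, let $\CC(\rho)$ consist of all $\mu\in\M$ that have a representation \eqref{model} in which $\mu_m$ satisfies (B) and
\[
\frac{1-\omega}{\omega}\,\|\Lambda\|\le\rho.
\]
Since $\Lambda(\R)=1$, this implies $\omega\ge1/(1+\rho)$. No other restriction is placed on $\omega$.

\subsection{The ideas behind the rates}

This subsection is informal. In model \eqref{model} we have $\phi=\omega\phi_mq$, where $q=1+\F[\lambda]$ and $\|\lambda\|\le\rho$. The value $\psi''(u)$ can be recovered where $|\phi(u)|$ is well above the noise level $n^{-1/2}$.
\begin{enumerate}
\item If $\rho<1$, then $|q|\ge1-\rho$, and the contamination only affects constants.
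\item If $\rho=1$, then $q$ may come arbitrarily close to zero. However, $\Re q$ is an integral of nonnegative functions, and this prevents $q$ from being flatter than at a double zero. Together with the bound on $\psi''$, it gives $|q(u)|\gtrsim\br u^{-2}$. So $\phi$ can first reach the noise level at $|u|\asymp n^{1/(2\beta+4)}$, and then only on intervals of bounded length.
\item If $\rho=1+\eps$, the extra mass allows $q$ to be of order $\eps e^{-T^2}$ on an interval of length $T$ near $u=T/\sqrt\eps$. This produces a logarithmic rate.
\end{enumerate}
The main task in the lower bounds is to produce such intervals while $\mu$ remains positive and the total variation of $\bar\nu$ remains bounded. We restore positivity by adding band-limited kernels, which leave these intervals untouched.

\subsection{Estimation approach}

Let $\widehat\phi(u)=n^{-1}\sum_{k=1}^ne^{iuX_k}$, and let $\Pi$ be the projection of the complex plane onto the disc $\{|z|\le C_2\}$. Define $\widehat{\bar\nu}$ by
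\begin{equation}\label{est}
\F[\widehat{\bar\nu}](u)=\Pi\biggl(\Bigl(\frac{\widehat\phi'(u)}{\widehat\phi(u)}\Bigr)^2-\frac{\widehat\phi''(u)}{\widehat\phi(u)}\biggr),
\end{equation}
with the value $0$ where $\widehat\phi(u)=0$. This is the plug-in estimator of \cite{NR,BR,PR}, with the projection in place of a threshold or a frequency cut-off. It belongs to $H^{-s}$ for every $s>1/2$, and the only parameter it uses is $C_2$.

\subsection{Convergence rates}

Put $\eps=\min\{|\rho-1|,1\}$ and $\eps_n=n^{-1/(2+\beta)}$, and define
\[
r_n(\rho)=\begin{cases}
n^{-1/2}\,\eps^{-(2+\beta-s)/2}, & \rho<1,\ \eps>\eps_n,\\[2pt]
n^{-s/(2\beta+4)}, & \eps\le\eps_n,\\[2pt]
\eps^{s/2}\bigl(\log(e\eps/\eps_n)\bigr)^{-(2s-1)/4}, & \rho>1,\ \eps>\eps_n.
\end{cases}
\]
The three expressions agree at $\eps=\eps_n$.

\begin{theorem}\label{thmup}
Let $\beta+1/2<s<\beta+2$. For all $n\ge1$ and $\rho>0$,
\[
\sup_{\mu\in\CC(\rho)}\bigl(\E_\mu\|\widehat{\bar\nu}-\bar\nu\|^2_{H^{-s}}\bigr)^{1/2}\lesssim r_n(\rho).
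\]
If $\rho\ge1-\eps_n$, the same bound holds in the wider range $(\beta+2)/4<s<\beta+2$.
\end{theorem}

For the lower bound, let $\CC(\rho,\mu_m)$ be the subclass of $\CC(\rho)$ in which the main component is a given distribution $\mu_m$ and $\Lambda$ is a probability measure with a $C^\infty$ density.

\begin{theorem}\label{thmlow}
Let $s>1/2$ and $\rho_0>0$. Assume that $\mu_m$ satisfies {\rm(B)} and belongs to $\M$, with both inequalities in the definition of $\M$ strict. Then for all $n\ge1$ and $\rho\ge\rho_0$,
\[
R_{n,s}\bigl(\CC(\rho,\mu_m)\bigr)\gtrsim r_n(\rho).
\]
\end{theorem}

For example, take such a main component with $\beta<2$. The minimax rate in $H^{-1}$ is then $n^{-1/(2\beta+4)}$ at $\rho=1$ and $(\log n)^{-1/4}$ at every fixed $\rho>1$.

We now turn to the setting of Cuppens' theorem. Let
\[
\A(p)=\bigl\{\mu\in\M:\ \mu(\{a\})\ge p\ \text{ for some }a\in\R\bigr\}.
\]

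\begin{corollary}\label{coratom}
Let $p_0\in(0,1/2)$ and $d=|p-1/2|$. Uniformly in $n\ge1$ and $p\in[p_0,1-p_0]$,
\[
R_{n,1}\bigl(\A(p)\bigr)\asymp\begin{cases}
(nd)^{-1/2}, & p>1/2+n^{-1/2},\\
n^{-1/4}, & d\le n^{-1/2},\\
d^{1/2}\bigl(\log(end^2)\bigr)^{-1/4}, & p<1/2-n^{-1/2}.
\end{cases}
\]
The estimator \eqref{est} attains this rate. The lower bound already holds for mixtures of one atom at the origin and a $C^\infty$ density.
\end{corollary}

\begin{remark}
Remark 2 in \cite{PR} describes the bound $(\log n/n)^{1/4}$ as uniform over the whole class $\M$. By Corollary \ref{coratom}, no estimator has a polynomial rate on $\M$, even if $\mu$ consists of a smooth density and a single atom of mass at least $0.49$. This does not contradict Theorem 3 of \cite{PR} as stated, because the bound on our densities grows with $n$. We do not claim that $n^{-1/4}$ is optimal when that bound is fixed.
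\end{remark}

The transition disappears when $\nu$ is nonnegative.

\begin{proposition}\label{propID}
Fix $p\in(0,1)$. Uniformly over the infinitely divisible distributions in $\A(p)$, we have $\E_\mu\|\widehat{\bar\nu}-\bar\nu\|^2_{H^{-1}}\lesssim1/n$.
\end{proposition}

\section{Inference for nonnegative distributions}\label{secpos}

Aggregate insurance claims and other zero-inflated data are nonnegative and have an atom at the origin. So does the Poisson--exponential mixture in the numerical study of \cite{PR}. This suggests the class
\[
\A_+(p)=\bigl\{\mu\in\M:\ \mu([0,\infty))=1,\quad \mu(\{0\})\ge p\bigr\}.
\]
The threshold is again $1/2$, but there is no intermediate rate, and the logarithmic exponent changes.

\begin{theorem}\label{thmpos}
Fix $p\in(0,1)$. As $n\to\infty$,
\[
R_{n,1}\bigl(\A_+(p)\bigr)\asymp\begin{cases}
n^{-1/2}, & p\ge1/2,\\
(\log n)^{-5/4}, & p<1/2.
\end{cases}
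\]
In both cases the estimator \eqref{est} attains the rate.
\end{theorem}

\begin{remark}
Here $\phi$ extends analytically to the upper half-plane. A value $|\phi(u)|\le e^{-L}$ then requires $|u|\gtrsim L^{3/2}$, compared with $|u|\gtrsim L^{1/2}$ in general. For the lower bound we construct generating functions with nonnegative coefficients that approximate a function with a singular inner factor at $z=-1$.
\end{remark}

\section{Proofs}\label{secproofs}

\subsection{Some auxiliary results}

Let $E\subset\{u:\br u\ge V\}$ satisfy $|E\cap[-U,U]|\le dU$ for all $U>0$. Summing over the shells $2^jV\le\br u<2^{j+1}V$ gives, for fixed $a>1$,
\begin{equation}\label{shell}
\int_E\br u^{-a}\,du\lesssim d\,V^{1-a}.
\end{equation}

Denote $D(u)=\E|\F[\widehat{\bar\nu}](u)-\F[\bar\nu](u)|^2$. The squared risk of \eqref{est} is of order $\int D(u)\br u^{-2s}du$. The first lemma is a variant of \cite[Proposition 5.1]{NR}.

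\begin{lemma}\label{pointwise}
For $\mu\in\M$ and $u\in\R$,
\[
D(u)\lesssim\min\Bigl\{1,\ \frac{(1+|\psi'(u)|)^4}{n|\phi(u)|^2}\Bigr\}.
\]
\end{lemma}

\begin{proof}
The error never exceeds $2C_2$. Put $e_k=(\widehat\phi^{(k)}-\phi^{(k)})/\phi$ and $Z=|e_0|+|e_1|+|e_2|$. The bound on the fourth moment gives $\E Z^2\lesssim1/(n|\phi|^2)$. If $Z\le1/2$, the argument of $\Pi$ in \eqref{est} equals
\[
\Bigl(\frac{\psi'+e_1}{1+e_0}\Bigr)^2-\frac{\psi''+(\psi')^2+e_2}{1+e_0}=-\psi''+O\bigl((1+|\psi'|)^2Z\bigr),
\]
and $\Pi$ does not increase the distance to $-\psi''$. If $Z>1/2$, the error is at most $4C_2Z$.
\end{proof}

The next lemma describes how $q$ can approach zero.

\begin{lemma}\label{geometry}
Let $\lambda$ be a finite real measure with $\lambda(\R)\ge0$ and $\|\lambda\|\le1+\eps_+$, where $\eps_+\in[0,1]$. Assume that $q=1+\F[\lambda]=e^g$ with $g\in C^2(\R)$ and $|g''|\le C_3$. Put $A=2e^{C_3/2}$ and $E_y=\{u:|q(u)|\le y\}$. The following bounds hold with constants depending only on $C_3$ and $a$.
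\begin{enumerate}
\item[(i)] If $y>0$ and $y\ge\eps_+$, then for all $U>0$ and $a>1$
\[
|E_y\cap[-U,U]|\lesssim U\sqrt y,\qquad \int_{E_y}\br u^{-a}\,du\lesssim y^{a/2}.
\]
\item[(ii)] If $|q(u)|\ge A\eps_+$, then $|g'(u)|\lesssim1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\lambda=\varsigma|\lambda|$ with $\varsigma(x)=\pm1$, and set
\[
H(u)=\int(1+\varsigma(x)\cos ux)\,|\lambda|(dx)=\Re q(u)+\|\lambda\|-1\le|q(u)|+\eps_+.
\]
The integrand is nonnegative. By Taylor's formula,
\begin{equation}\label{taylor}
|g(u+t)-g(u)-tg'(u)|\le C_3t^2/2.
\end{equation}
Hence $|q|\le e^{C_3/2}|q(u)|$ on one of the two unit intervals with endpoint $u$, and $|q|\ge e^{-C_3/2}|q(u)|$ on the other.

(i) If $\|\lambda\|\le1/2$, then $|q|\ge1/2$ and the first bound is trivial. Otherwise the positive part $\lambda^+$ has mass at least $1/4$, because $\lambda(\R)\ge0$. For every $x\in\R$ and $t>0$,
\[
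\bigl|\{u\in[-U,U]:|\cos(ux/2)|\le t\}\bigr|\le8Ut.
\]
Indeed, we may assume $t<1/4$. The set $\{v\in[0,V]:|\cos v|\le t\}$ is empty for $V<\pi/3$. For $V\ge\pi/3$ it is covered by at most $V/\pi+1$ intervals of length $\pi t$, so its measure is at most $4Vt$.

Let $E=E_y\cap[-U,U]$ and take $t=|E|/(16U)$. For each $x$, we have $1+\cos ux\ge2t^2$ on at least half of $E$. Therefore
\[
2y|E|\ge\int_EH(u)\,du\ge\int\!\!\int_E(1+\cos ux)\,du\,\lambda^+(dx)\ge\frac{|E|^3}{1024\,U^2},
\]
which proves the first bound. Every $u\in E_y$ is an endpoint of a unit interval contained in $E_{Ay}\cap[-\br u,\br u]$. The first bound then gives $\br u\gtrsim y^{-1/2}$, and the second bound follows from \eqref{shell}.

(ii) On a unit interval with endpoint $u$ we have $|q|>\eps_+$. Since $\Re q\ge-\eps_+$, the function $q$ does not meet the negative half-line there. So $\Im g$ changes by less than $2\pi$, and \eqref{taylor} gives $|\Im g'(u)|\le2\pi+C_3/2$.

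For the real part, write $\varsigma e^{iux}-\varsigma e^{i(u-t)x}=(1+\varsigma e^{iux})-(1+\varsigma e^{i(u-t)x})$. Taking squared moduli and integrating, we get
\begin{equation}\label{doubling}
\int(1-\cos tx)\,|\lambda|(dx)\le2H(u)+2H(u-t).
\end{equation}
Since $q(u+t)+q(u-t)-2q(u)=-2\int e^{iux}(1-\cos tx)\lambda(dx)$, it follows that
\[
|q(u+t)|\le5|q(u-t)|+6|q(u)|+8\eps_+.
\]
Choose $t=\pm1$ with $t\Re g'(u)\ge0$ and divide by $|q(u)|\ge\eps_+$. By \eqref{taylor},
$e^{|\Re g'(u)|-C_3/2}\le5e^{C_3/2}+14$.
\end{proof}

Finally, we record some bounds for the constructions. For compactly supported $f$, integration by parts and Plancherel's theorem give
\begin{align}
|\F^{-1}[f](x)|&\lesssim\br x^{-6}\bigl(\|f\|_{L^1}+\|f^{(6)}\|_{L^1}\bigr), && f\in C^6,\label{F1}\\
\int\br x^6|\F^{-1}[f](x)|^2dx&\lesssim\|f\|_{L^2}^2+\|f'''\|_{L^2}^2, && f\in C^3.\label{F2}
\end{align}
If $f=\F[\lambda]$ for a finite complex measure $\lambda$, put $[f]=\int x^2|\lambda|(dx)$. By \eqref{F2} and the Cauchy--Schwarz inequality, every $f\in C^3(\R)$ supported in $[-3,3]$ is of this form, and
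\begin{equation}\label{F3}
\bigl[f((\cdot-v)/T)\bigr]=T^{-2}[f]\lesssim T^{-2}\|f\|_{C^3}.
\end{equation}
Moreover, $[f^j]\le j^2\|\lambda\|^{j-1}[f]$. The logarithmic series therefore gives
\begin{equation}\label{F4}
[\log(1+f)-f]\le6\|\lambda\|\,[f]\qquad\text{if }\|\lambda\|\le1/2.
\end{equation}

\subsection{Proof of Theorem \ref{thmup}}

\begin{enumerate}
\item \emph{A bound on the whole of $\M$.} Let $U^2=\log(en)/(2C_2)$. By \eqref{basic} and Lemma \ref{pointwise}, $D(u)\lesssim\br U^4n^{-1/2}$ for $|u|\le U$. The remaining frequencies contribute $O(U^{1-2s})$. So the squared risk is $O((\log en)^{1/2-s})$. This proves the theorem for $\rho\ge1+\eps_0$, where $\eps_0\in(0,1)$ is a constant to be fixed in Step 4.

\item \emph{Reduction to $q$.} Let $\rho<1+\eps_0$. Put $\eps_+=\max\{\rho-1,0\}$ and $\lambda=\omega^{-1}(1-\omega)\Lambda$. Then $\phi=\omega\phi_mq$ with $\omega\ge1/3$, and Lemma \ref{geometry} applies with $g=\psi-\psi_m-\log\omega$ and $C_3=C_0+C_2$.

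The inequalities $(\beta+2)/4<s<\beta+2$ allow us to choose $\vartheta\in(0,1]$ such that
\[
\alpha:=(2+\beta)\vartheta>s,\qquad 2s-2\beta\vartheta>1.
\]
If $s>\beta+1/2$, we take $\vartheta=1$. Lemma \ref{pointwise} and (B) yield
\begin{equation}\label{Dq}
D(u)\lesssim\min\biggl\{1,\ \Bigl(\frac{(1+|g'(u)|)^4\br u^{2\beta}}{n|q(u)|^2}\Bigr)^{\vartheta}\biggr\}.
\end{equation}

\item \emph{The set $\Gamma=\{|q|\ge A\eps_+\}$.} On $\Gamma$ we have $|g'|\lesssim1$. We also have $|q|\ge\eps$ there: for $\rho\le1$ because $|q|\ge1-\rho$, and for $\rho>1$ by the definition of $\Gamma$. Split $\Gamma$ into the layers $\{y/2<|q|\le y\}$, where $y\ge\eps$ runs over the integer powers of $2$. Apply \eqref{Dq} and Lemma \ref{geometry}(i), with $a=2s$ and with $a=2s-2\beta\vartheta$. This gives
\[
\int_\Gamma D(u)\br u^{-2s}du\lesssim\sum_{y\ge\eps}\min\bigl\{y^s,\ (ny^2)^{-\vartheta}y^{s-\beta\vartheta}\bigr\}=\sum_{y\ge\eps}y^s\min\bigl\{1,(\eps_n/y)^\alpha\bigr\}.
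\]
Since $\alpha>s$, the sum is always $O(\eps_n^s)$, which is $O(r_n^2(\rho))$ for $\rho\ge1-\eps_n$. If $\eps>\eps_n$ and $\vartheta=1$, the sum is $O(\eps^{s-2-\beta}/n)$. For $\rho\le1$ we have $\Gamma=\R$, and the proof is complete.

\item \emph{The complement of $\Gamma$.} Now $\rho>1$ and $\eps_+=\eps$, so $\R\setminus\Gamma\subset E_{A\eps}$. By Lemma \ref{geometry}(i), this set contributes $O(\eps^s)$, which suffices if $\eps\le\eps_n$.

Let $\eps>\eps_n$ and $T\ge1$. Denote by $\Gamma_1$ the set of $u$ such that $[u,u+T]$ does not meet $\Gamma$, and by $\Gamma_2$ the rest of $\R\setminus\Gamma$. For $u\in\Gamma_1$, Lemma \ref{geometry}(i) gives $T\lesssim(|u|+T)\sqrt\eps$. We fix $\eps_0$ so small that this implies $|u|\gtrsim T/\sqrt\eps$. By \eqref{shell},
\[
\int_{\Gamma_1}D(u)\br u^{-2s}du\lesssim\sqrt\eps\,(T/\sqrt\eps)^{1-2s}=\eps^sT^{1-2s}.
\]
Each $u\in\Gamma_2$ lies within distance $T$ of a point of $\Gamma$. Expanding $g$ at that point, we obtain $|g'(u)|\lesssim T$ and $|q(u)|\ge\eps e^{-CT^2}$. By \eqref{Dq} and Lemma \ref{geometry}(i),
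\[
\int_{\Gamma_2}D(u)\br u^{-2s}du\lesssim e^{C'T^2}\eps^s(\eps_n/\eps)^\alpha
\]
for some constant $C'>0$. With $T^2=1+\frac{\alpha}{2C'}\log(\eps/\eps_n)$, both bounds are $O(r_n^2(\rho))$.\qed
\end{enumerate}

\subsection{Proof of Theorem \ref{thmlow}}

\begin{enumerate}
\item \emph{Building blocks.} Let $K$ be the even probability density proportional to
\[
\sum_{\pm}\Bigl(\frac{\sin((x\pm3\pi/2)/6)}{x\pm3\pi/2}\Bigr)^6.
\]
The arguments of the two sines differ by $\pi/2$, so $K(x)\asymp\br x^{-6}$. The function $B=\F[K]$ belongs to $C^4$ and is supported in $[-1,1]$. Fix also an even $C^\infty$ function $\Theta:\R\to[0,1]$ that is supported in $[-1,1]$ and equals $1$ on $[-1/2,1/2]$.

Let $a:\R\to[0,1]$ be a $C^\infty$ function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $a_j(t)=a(|t|-j)$, and for $T\ge1$ define
\[
G_T(t)=\Bigl(\frac{1+T^2a_2(t)^3}{1+T^2}\Bigr)^6\exp\bigl\{-T^2(1-a_1(t))\bigr\}.
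\]
This function equals $1$ outside $[-3,3]$ and $(1+T^2)^{-6}e^{-T^2}$ on $[-1,1]$. We claim that
\begin{equation}\label{well}
\|G_T\|_{C^6}\lesssim1,\qquad \|\log G_T\|_{C^3}\lesssim T^2.
\end{equation}
For $|t|\le2$ the first factor of $G_T$ is $(1+T^2)^{-6}$, which absorbs six derivatives of the exponential. For $|t|\ge2$, $G_T$ is a polynomial in $a_2$ with bounded coefficients. This gives the first bound. For the second, note that $\log(1+T^2a_2^3)=f(T^{2/3}a_2)$, where $f(y)=\log(1+y^3)$ has bounded derivatives of orders $1,2,3$ on $[0,\infty)$.

\item \emph{The hypotheses.} The parameters depend on the regime. The constants $M_0\ge1$ and $b_0\in(0,1)$ are fixed in Steps 3 and 4.

Case I: $\rho\le1$ or $\eps\le\eps_n$. Set
\[
\eta=\min\{1,2\max(\eps,\eps_n)\},\quad T=1,\quad G\equiv1,\quad M=0,\quad b_1=b_0(\eps_n/\eta)^{1+\beta/2}.
\]
Case II: $\rho>1$ and $\eps>\eps_n$. Set
\[
\eta=\frac{\eps}{2M_0},\quad T^2=(2+\beta)\log\frac{e\eps}{\eps_n},\quad G=G_T,\quad M=M_0,\quad b_1=b_0.
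\]
In both cases $b_1\le b_0$, $M\eta\le1/2$ and $TG(0)\le1$. Fix $\xi_0\ge8$ with $\xi_0^{-4}\le\rho_0$, and let
\[
v=\frac{5T}{\sqrt\eta},\qquad \xi=\xi_0\eta^{-1/4},\qquad t(u)=\frac{|u|-v}{T},\qquad
q_*(u)=1+(1-\eta)\cos\Bigl(\frac{\pi u}{v}\Bigr)e^{-\eta u^2/v^2}.
\]
Then $q_*\ge\eta$ on $\R$ and $q_*\ge1$ on $[-T,T]$, and $q_*(T\cdot)$ is bounded in $C^3[-1,1]$. Furthermore,
\[
q_*(v+Tt)=1-(1-\eta)\cos(\pi\sqrt\eta\,t/5)\exp\{-\eta(1+\sqrt\eta\,t/5)^2\}.
\]
Each of the three factors is $1+O(\eta)$ in $C^6[-3,3]$, so
\begin{equation}\label{small}
\|q_*(v+T\cdot)\|_{C^6[-3,3]}\lesssim\eta.
\end{equation}
For $b\in\{0,b_1\}$ define the real even function
\[
q_b(u)=q_*(u)\,G(t(u))\bigl(1+b\xi^{-2}\Theta(t(u))\cos\xi u\bigr)+M\eta B(u/T)+\xi^{-4}B(u)\cos\xi u.
\]
The two factors multiplying $q_*$ equal $1$ for $|u|\le2T$, and the last two terms vanish for $|u|\ge T$.

\item \emph{Positivity.} The function $q_*-1$ is $1-\eta$ times the characteristic function of a symmetric mixture of two normal distributions. By \eqref{F1}, \eqref{well} and \eqref{small}, we can choose an absolute constant $M_0$ such that
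\[
\bigl|\F^{-1}\bigl[q_*\cdot(G(t(\cdot))-1)\bigr](x)\bigr|\le M\eta\,TK(Tx).
\]
The right-hand side is the inverse transform of $M\eta B(u/T)$. In Case I both sides vanish.

Next, let $\Delta(u)=G(0)q_*(u)\Theta(t(u))$, so that $q_b-q_0=b\xi^{-2}\Delta(u)\cos\xi u$. The support of $\Delta$ has measure at most $4T$, and by \eqref{small}
\begin{equation}\label{Delta}
|\Delta^{(j)}|\lesssim\eta\,G(0),\qquad j\le6.
\end{equation}
Hence $|\F^{-1}[\Delta]|\lesssim\eta K$ by \eqref{F1}. With $K_\xi=\frac12(K(\cdot-\xi)+K(\cdot+\xi))$, we obtain
\[
|\F^{-1}[q_b-q_0]|\le Cb\eta\xi^{-2}K_\xi\le\xi^{-4}K_\xi
\]
for small $b_0$, because $\eta\xi^2\le\xi_0^2$. The right-hand side is the inverse transform of $\xi^{-4}B(u)\cos\xi u$.

Consequently $q_b=1+\F[\lambda_b]$, where $\lambda_b$ is a positive measure with a $C^\infty$ density, and the density of $\lambda_0$ is at least $\xi^{-4}K_\xi$. The same estimates show that $\int x^4\lambda_b(dx)\lesssim1$. The total mass is
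\[
\|\lambda_b\|=q_b(0)-1=1-\eta+M\eta+\xi_0^{-4}\eta.
\]
In Case I it equals $\xi_0^{-4}\le\rho_0$ if $\eta=1$, and otherwise it is at most $1-\eta/2\le1-\eps$. In Case II it is at most $1+\eps$. Thus $\|\lambda_b\|\le\min\{\rho,2\}$ in all cases.

\item \emph{The quasi-L\'evy measures.} By the disjointness of supports noted in Step 2,
\begin{align*}
\log q_b={}&\log q_*+\log G(t(u))+\log\bigl(1+b\xi^{-2}\Theta(t(u))\cos\xi u\bigr)\\
&+\log\Bigl(1+\frac{M\eta B(u/T)}{q_*}\Bigr)+\log\Bigl(1+\frac{\xi^{-4}B(u)\cos\xi u}{q_*+M\eta B(u/T)}\Bigr).
\end{align*}
We check that each of the five terms is the transform of a finite measure, with bounded $[\,\cdot\,]$.

The normal mixture in $q_*$ is centred and has variance $(\pi^2+2\eta)/v^2\le\eta$. Its $j$th convolution power has second moment at most $j\eta$, so $[\log q_*]\le\eta\sum_{j\ge1}(1-\eta)^j\le1$. The second term is handled by \eqref{F3} and \eqref{well}. The function $b\xi^{-2}\Theta(t(u))\cos\xi u$ is the transform of a measure with total variation $O(b\xi^{-2})$ and second absolute moment $O(b)$. For small $b_0$, \eqref{F4} therefore handles the third term. The fourth term is a function of $u/T$ that is supported in $[-1,1]$ and bounded in $C^3$. The fifth is supported in $[-1,1]$ and has $C^3$-norm $O(\xi^{-1})$. Both are handled by \eqref{F3}.

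Thus $\log q_b$ is the transform of a finite measure, which is real because $\log q_b$ is real and even, and $[\log q_b]\lesssim1$. For $\kappa\in(0,1]$, let $\mu_b$ have the characteristic function
\[
\phi_b(u)=\phi_m(u)\,q_b(\kappa u)/q_b(0).
\]
Then $\mu_b\in\Q$ has no Gaussian part, and
\[
\|\bar\nu_b\|\le\|\bar\nu_m\|+C\kappa^2,\qquad (\E_{\mu_b}X^4)^{1/4}\le(\E_{\mu_m}X^4)^{1/4}+C\kappa.
\]
Fix $\kappa$ so small that $\mu_b\in\M$. By Step 3, $\mu_b\in\CC(\rho,\mu_m)$, with $\omega=1/q_b(0)$ and with $\Lambda$ a normalised dilation of $\lambda_b$.

\item \emph{The $\chi^2$-divergence.} As in Fan \cite{Fan}, we use a polynomial lower bound on the density. Step 3 and the inequality $\br{x-y}\le\br x\br y$ show that
\[
\mu_0(dx)\gtrsim\xi^{-4}\sum_\pm\br{x\pm\kappa\xi}^{-6}\,dx.
\]
The measure $\mu_{b_1}-\mu_0$ has density $\frac12\omega b_1\xi^{-2}\sum_\pm h(x\pm\kappa\xi)$, where $\F[h](u)=\phi_m(u)\Delta(\kappa u)$. On the support of $\F[h]$ we have $|u|\asymp v\ge\eta^{-1/2}$, so (B) gives $|\phi_m^{(j)}(u)|\lesssim\eta^{\beta/2}$ for $j\le3$. By \eqref{F2} and \eqref{Delta},
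\[
\chi^2(\mu_{b_1},\mu_0)\lesssim b_1^2\int\br x^6|h(x)|^2dx\lesssim b_1^2\,\eta^{2+\beta}\,TG(0)^2.
\]
In Case I the right-hand side equals $b_0^2/n$. In Case II it is at most $\eps^{2+\beta}e^{-T^2}\le1/n$.

\item \emph{The distance between the targets.} Consider the interval $|\kappa u-v|\le T/2$, and put $c=b_1\xi^{-2}$. On this interval $\psi_{b_1}-\psi_0=\log(1+c\cos\kappa\xi u)$, and hence
\[
\psi_{b_1}''(u)-\psi_0''(u)=-\kappa^2b_1\,\frac{c+\cos\kappa\xi u}{(1+c\cos\kappa\xi u)^2}.
\]
Since $\xi T\ge8$, the interval contains a full period of the cosine. So the modulus is $\gtrsim b_1$ on a subset of measure $\gtrsim T$, and
\[
\|\bar\nu_{b_1}-\bar\nu_0\|^2_{H^{-s}}\gtrsim b_1^2\,Tv^{-2s}\asymp b_1^2\,\eta^sT^{1-2s}\asymp r_n^2(\rho)
\]
in both cases. Lemma \ref{twopoint} completes the proof.\qed
\end{enumerate}

\subsection{Proofs of Corollary \ref{coratom} and Proposition \ref{propID}}

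\begin{proof}[Proof of Corollary \ref{coratom}]
Let $\rho=(1-p)/p$, so that $\eps\asymp d$. Every $\mu\in\A(p)$ can be written as $p\delta_a+(1-p)\mu_e$, where $|a|\le(C_1/p_0)^{1/4}$. This is model \eqref{model} with $\Lambda=\mu_e*\delta_{-a}$. For $\beta=0$ and $C_0=1+(C_1/p_0)^{1/4}$, we therefore have
\[
\CC(\rho,\delta_0)\subset\A(p)\subset\CC(\rho).
\]
Apply Theorems \ref{thmup} and \ref{thmlow} with $s=1$. Replacing $\eps$ by $d$ changes $r_n(\rho)$ only by a bounded factor.
\end{proof}

\begin{proof}[Proof of Proposition \ref{propID}]
We use a classical argument for concentration functions. Let $l>0$ be such that $N=\nu(|x|>l)>0$. Since $\nu\ge0$, Jensen's inequality gives
\[
|\phi(u)|\le\frac1N\int_{|x|>l}e^{-N(1-\cos ux)}\nu(dx).
\]
The mass $\mu(\{a\})$ is the limit of the averages of $e^{-iua}\phi(u)$ over $[-U,U]$. Hence
\[
p\le\frac1{2\pi}\int_{-\pi}^{\pi}e^{-N(1-\cos t)}dt\lesssim N^{-1/2}.
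\]
Letting $l\to0$, we get $\nu(\R)\lesssim p^{-2}$. Therefore $|\phi|\ge e^{-2\nu(\R)}\gtrsim1$ and $|\psi'(u)-\psi'(0)|\le2\sqrt{C_2\nu(\R)}\lesssim1$. Lemma \ref{pointwise} gives $D(u)\lesssim1/n$.
\end{proof}

\subsection{Proof of Theorem \ref{thmpos}}

For $\mu\in\A_+(p)$, the function $\phi$ is analytic in the upper half-plane, continuous up to the boundary and bounded by $1$. It satisfies $\phi(iU)\ge p$ for $U>0$. We use two standard facts \cite[Chapters I and II]{Gar}. A bounded harmonic function is the Poisson integral of its boundary values. For a bounded analytic $f$, the function $\log|f|$ is at most the Poisson integral of its boundary values. The Poisson kernel at $iU$ is at least $1/(2\pi U)$ on $[-U,U]$.

\begin{enumerate}
\item \emph{The case $p\ge1/2$.} Write $q=2\phi=1+\F[\lambda]$, where $\lambda$ is a probability measure on $[0,\infty)$. Lemma \ref{geometry}(ii) with $\eps_+=0$ gives $|\psi'|\lesssim1$ on $\R$. By Lemma \ref{pointwise}, it suffices to show that
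\begin{equation}\label{goal}
\int|q(u)|^{-2}\br u^{-2}du\lesssim1.
\end{equation}
Let $m=\int\min\{x,1\}\lambda(dx)$. We may assume $m>0$, since otherwise $q\equiv2$.

First, we show that $|q|\gtrsim m$. For $0\le t\le1$ we have $|q(u\pm t)|\lesssim|q(u)|$. So \eqref{doubling} gives $\int(1-\cos tx)\lambda(dx)\lesssim|q(u)|$. Also,
\[
\int\sin tx\,\lambda(dx)=\int(1+\cos ux)\sin tx\,\lambda(dx)-\tfrac12\Im\bigl(q(u+t)-q(u-t)\bigr)=O(|q(u)|).
\]
Add these two bounds and integrate over $t\in[0,1]$. The claim follows because
\[
1-\frac{\sin x}{x}+\frac{1-\cos x}{x}\gtrsim\min\{x,1\},\qquad x>0.
\]

Second, $|q(u)-2|\le2\br u\,m$. Hence $E_y\subset\{\br u\ge1/(2m)\}$ for $y\le1$.

Third, we follow the harmonic-function proof of Kolmogorov's weak-type inequality. Since $\Re q\ge0$ in the half-plane, the function $\Re\frac{y}{y+q}$ is bounded, nonnegative and harmonic. It is at least $1/2$ on $E_y$ and at most $y$ at $iU$. Hence $|E_y\cap[-U,U]|\le4\pi Uy$.

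By \eqref{shell}, $\int_{E_y}\br u^{-2}du\lesssim ym$ for $y\le1$. The integral in \eqref{goal} is therefore $\lesssim1+\sum_y m/y$, where $y$ runs over the powers of $2$ with $m\lesssim y\le1$. This sum is bounded.

For the lower bound, take Poisson distributions with means $c$ and $c(1+n^{-1/2})$. For a small constant $c$, both belong to $\A_+(p)$. Their $\chi^2$-divergence is $e^{c/n}-1$, and their targets differ by $cn^{-1/2}\delta_1$. Lemma \ref{twopoint} applies.

\item \emph{The upper bound for $p<1/2$.} The Poisson inequality for $\log|\phi|$ gives
\begin{equation}\label{jensen}
\int_{-U}^U\log\frac1{|\phi(u)|}\,du\le2\pi U\log\frac1p.
\end{equation}
Let $L=\frac14\log n$ and $E=\{|\phi|\le e^{-L}\}$. Then $|E\cap[-U,U]|\lesssim U/L$. Since $|\psi''|\le C_2$, every $u\in E$ is an endpoint of an interval of length $l=\sqrt{L/C_2}$ on which $|\phi|\le e^{-L/2}$. By \eqref{jensen}, $Ll\lesssim|u|+l$. For large $n$ this gives $|u|\gtrsim L^{3/2}$, and \eqref{shell} yields
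\[
\int_ED(u)\br u^{-2}du\lesssim L^{-5/2}.
\]
For $u\notin E$ with $|u|\le n^{1/10}$, Lemma \ref{pointwise} and \eqref{basic} give $D(u)\lesssim n^{-1/10}$. The frequencies $|u|>n^{1/10}$ also contribute $O(n^{-1/10})$. The squared risk is thus $O((\log n)^{-5/2})$.

\item \emph{A generating function with nonnegative coefficients.} It remains to prove the lower bound for $p<1/2$. For $\Re\zeta>0$ define
\[
\Psi(\zeta)=\frac{\zeta^{12}}{(1+\zeta)^{11}}\,e^{-1/\zeta},\qquad F(\zeta)=\Psi(\zeta)-\zeta+12.
\]
For $j\le6$ we have
\begin{equation}\label{Psi}
|\Psi^{(j)}(\zeta)|\lesssim|e^{-1/\zeta}|\le1\quad\text{if }|\zeta|\le2,\qquad\qquad |F^{(j)}(\zeta)|\lesssim(1+|\zeta|)^{-j-1}.
\end{equation}
The first bound holds because each differentiation costs at most a factor of order $|\zeta|^{-2}$. The second follows from the first, since $F$ extends analytically to $|\zeta|>1$ and vanishes at infinity.

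Let $L\ge N\ge48$ and $\varrho=1-1/L$. For $|z|\le1$ set $\zeta=N(1+\varrho z)$ and
\[
Q(z)=N^{-1}\Psi(\zeta)=1-\frac{12}N+\varrho z+R(z),\qquad R(z)=N^{-1}F(\zeta).
\]
On the circle $z=e^{i\theta}$, $0\le\theta\le2\pi$, we have $|\zeta|\gtrsim N|\theta-\pi|$. By \eqref{Psi} and the chain rule,
\[
\int_0^{2\pi}|R|\,d\theta\lesssim\frac{\log N}{N^2},\qquad
\int_0^{2\pi}|\partial_\theta^6R|\,d\theta\lesssim\sum_{j=1}^6\int_0^{2\pi}\frac{N^{j-1}\,d\theta}{(1+N|\theta-\pi|)^{j+1}}\lesssim N^4.
\]
So the Taylor coefficients of $R$, which are real, satisfy
\[
|R_k|\le\tau w_k,\qquad w_k=N^{-1}(1+k/N)^{-6},\qquad \tau=\frac{C\log N}{N},
\]
with an absolute constant $C$. Note that $\sum_{k\ge0}w_k\le1$, $w_{k-1}\le64w_k$ and $(w*w)_k\le128w_k$.

Let $W(z)=\sum_{k\ge0}w_kz^k$ and $P_0=(1+4\tau W)Q$. Then
\[
P_0-\Bigl(1-\frac{12}N+\varrho z\Bigr)=R+4\tau W\Bigl(1-\frac{12}N+\varrho z\Bigr)+4\tau WR.
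\]
If $\tau\le1/512$, the $k$th coefficient of the right-hand side is at least $(-1+3-1)\tau w_k=\tau w_k$. It is at most $C'\tau w_k$, with $C'$ absolute. Since $p<1/2$, we can fix $N$ such that $\tau\le1/512$ and
\begin{equation}\label{mass}
\frac{1-12/N}{2+(C'+1)\tau}\ge p.
\end{equation}
From now on constants may depend on $N$, and $L$ is large.

We apply $[\,\cdot\,]$ to functions of $\theta$. Up to an additive constant,
\[
\log Q(z)=12\log(1+\varrho z)-11\log\Bigl(1+\frac{N\varrho z}{N+1}\Bigr)-\frac1{N(1+\varrho z)}.
\]
The $k$th coefficient is $O(\varrho^k)$. Together with \eqref{F4} for $4\tau W$, this gives
\begin{equation}\label{L3}
[\log P_0]\lesssim1+\sum_kk^2\varrho^k\lesssim L^3.
\end{equation}

\item \emph{A perturbation that is invisible in the sample.} Let $J=\lceil e^{L/(20N)}\rceil$, and let $I$ be the arc $|\theta-\pi|\le1/L$. On $I$ we have $\Re\zeta\ge N/L$ and $|\zeta|\le2N/L$, so $\Re(1/\zeta)\ge L/(4N)$. By \eqref{Psi}, $Q$ and its first six $\theta$-derivatives are $O(J^{-5})$ on $I$ and $O(1)$ on the whole circle.

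The function $\Theta(L(\theta-\pi))$ is supported in $I$. Its Fourier coefficients $d_k$ are real and satisfy
\[
|d_k|\lesssim L^{-1}(1+|k|/L)^{-12},\qquad \sum_{|k|\le J}d_k^2\asymp L^{-1}.
\]
The partial sum $S=\sum_{|k|\le J}d_kz^k$ has $C^6$-norm $O(L^6)$. Outside $I$, its $C^6$-norm is $\lesssim\sum_{|k|>J}k^6|d_k|\lesssim L^{11}J^{-5}$. Define
\[
Y(z)=L^3J^{-2}z^{2J}S(z),\qquad P_1=P_0(1+Y).
\]
The polynomial $Y$ contains only powers between $J$ and $3J$. Estimating separately on $I$ and outside $I$, we get $\|QY\|_{C^6}\lesssim L^{14}/J$. So the $k$th coefficient of $P_1-P_0=(1+4\tau W)QY$ is $O(L^{14}J^{-1}w_k)$. For large $L$ it is at most $\tau w_k$ in modulus, and $P_1$ has nonnegative coefficients.

The coefficients of $Y$ have $\ell^1$-norm $O(L^3J^{-2})$, and $[Y]\lesssim L^3$. By \eqref{F4}, $[\log(1+Y)-Y]\lesssim L^6J^{-2}\to0$. Hence \eqref{L3} holds for $P_1$ too. Moreover, Parseval's identity for $\partial_\theta^2Y$ gives
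\begin{equation}\label{L5}
\int_0^{2\pi}\bigl|\partial_\theta^2\log(1+Y)\bigr|^2d\theta\gtrsim L^6\sum_{|k|\le J}d_k^2\asymp L^5.
\end{equation}

\item \emph{Conclusion.} Take $L=40N\log n$ and $h=\kappa L^{-3/2}$. For $j=0,1$, let $\mu_j$ be the distribution on $\{0,h,2h,\dots\}$ with characteristic function $P_j(e^{ihu})/P_j(1)$. The series for $\log P_j$ has real, absolutely summable coefficients. Hence $\mu_j\in\Q$, and $\|\bar\nu_j\|=h^2[\log P_j]\le C_2$ for a small constant $\kappa$. The fourth moment is $O(h^4)$, and $\mu_j(\{0\})\ge p$ by \eqref{mass}. Thus $\mu_0,\mu_1\in\A_+(p)$ for large $n$.

Since $J\ge n^2$, we have $\|\mu_1-\mu_0\|\lesssim L^{14}/J=o(1/n)$. Integrating over $0\le u\le2\pi/h$, where $(1+u^2)^{-1}\gtrsim h^2$, and using \eqref{L5}, we obtain
\[
\|\bar\nu_1-\bar\nu_0\|^2_{H^{-1}}\gtrsim h^2\cdot h^4\cdot h^{-1}L^5\asymp L^{-5/2}.
\]
Lemma \ref{twopoint} gives the lower bound $(\log n)^{-5/4}$.\qed
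\end{enumerate}

\end{document}
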